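# Ranking Random Effects When Their Variance Is Not Identified

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals and schools are often ranked on the random effects that remain after a covariate adjustment. Henderson and Hartman (2025) tune this adjustment with a risk estimator that is valid for arbitrary unit-level means, provided the random effects variance is known. With arbitrary means, however, that variance is not identified. We determine how much ranking accuracy this costs. Accuracy is the Spearman correlation with the true random effects, as a fraction of the correlation attained by the best adjustment in hindsight. Plugging in a restricted maximum likelihood estimate of the variance guarantees no positive fraction. For rankings of residuals, the largest fraction that can be guaranteed as the number of units grows is exactly $\sqrt{3/\pi}\approx0.977$ in probability and $(1+\sqrt{3/\pi})/2\approx0.989$ in mean. We also study a simple estimator that minimizes a low quantile of the gaps between units and needs no variance estimate. Its exact guarantee is $3/\pi\approx0.955$ for residuals, and $4\sqrt e\,\Phi(1)\Phi(-1)\approx0.880$ when the residuals are multiplied by arbitrary shrinkage factors.

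## 1 Introduction

League tables of health care providers and schools are meant to order units by their own contribution to an outcome. Because units serve different populations, the outcomes are first adjusted for covariates, and the remainder is treated as a random effect. Empirical Bayes methods for ranking such effects are well developed (Laird and Louis 1989; Lin et al. 2006; Gu and Koenker 2023). The adjustment model is rarely correct, however, and whatever it misses is mixed with the effects being ranked.

One response is to treat the regression as a working model and choose its coefficients by minimizing an estimate of risk. Jiang et al. (2011) and Xie et al. (2012) do this for estimating unit means, and Chen et al. (2025) do it for selecting units. Their target is the whole mean of a unit, so it need not be divided into fixed and random parts. Henderson and Hartman (2025) instead target the percentiles of the random part. Their procedure, ROPPER, rests on a risk estimator that allows arbitrary fixed means but uses the true random effects variance $\tau^2$. In practice they substitute an estimate of $\tau^2$.

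When the fixed means are arbitrary, the data cannot separate a random effect from a misspecification that looks Gaussian. No uniformly consistent estimator of $\tau^2$ exists, and the adjustment that ranks best can depend on $\tau^2$. This raises a question that, to our knowledge, has not been studied: how well can random effects be ranked when their variance cannot be learned?

We show that some loss is unavoidable, that it is small, and that for rankings of residuals it can be computed exactly. The reason is a pair of inequalities. Up to the factor $\tau$, which is common to all adjustments, they determine the accuracy of a ranking to within a factor $\pi/3$ from an observable quantity: the sensitivity of a unit's percentile to its own outcome. With unequal shrinkage factors the lower inequality fails in general. We prove that a sharp version holds once the intercept has been optimized, which extends the guarantee to the heteroskedastic rankings of Henderson and Hartman.

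Several of our tools come from earlier work. For residuals, maximizing sensitivity is minimum error entropy regression (Erdogmus and Principe 2002), whose consistency for the entropy and for the regression function is studied by Fan et al. (2016). Our sample version is a weighted, low-quantile form of the least quartile difference estimator of Croux et al. (1994). Our optimal rules use the neighborhood method of Donoho (1988), which Kim and Sen (2026) apply to the largest Gaussian component of a prior. In their problem one may adopt that component by convention, whereas here each decomposition defines a different target. Hedging at a geometric mean is familiar from online search (El-Yaniv et al. 2001), and randomizing under partial identification from Manski (2007). Our contributions are the inequalities, the ranking guarantees and their sharpness.

Section 2 gives the model and defines a guarantee. Section 3 states the inequalities and the two main theorems. Section 4 describes the least favorable settings and the failure of plug-in methods, and Section 5 discusses limitations. Proofs are in the appendices.

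## 2 Statistical Model and Evaluating Ranking Rules

### 2.1 Statistical Model

Following Henderson and Hartman (2025), we observe
$$Y_k=\mu_k+v_k+e_k,\qquad v_k\sim N(0,\tau^2),\quad e_k\sim N(0,\sigma_k^2),\qquad k=1,\dots,K, \tag{1}$$
where all $v_k$ and $e_k$ are independent. The $\sigma_k>0$ are known, while $\mu\in\mathbb R^K$ and $\tau>0$ are unknown and unrestricted. Each unit has covariates $x_k\in\mathbb R^p$, $p\ge2$, with first coordinate 1. The *working model* is the assumption that $\mu_k=x_k^T\beta$ for some $\beta$. We do not impose it.

Let $\tau_0<\tau_1$. If independent $N(0,\tau_1^2-\tau_0^2)$ perturbations are added to the $\mu_k$, then data generated with $\tau_0$ have the same distribution as unperturbed data generated with $\tau_1$. It is in this sense that $\tau$ is not identified.

We write $\phi_w$ for the $N(0,w)$ density, $\phi=\phi_1$, and $\Phi$ for the standard normal distribution function. The letter $C$ denotes universal constants.

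### 2.2 Classes of Rankings

We consider rankings obtained by sorting the scores
$$S_k(\theta)=a_k(Y_k-x_k^T\beta),\qquad \theta=(a,\beta),$$
with ties broken by index. The coefficients range over all of $\mathbb R^p$. The choice of multipliers defines three classes.

- In the **residual class**, $a_k=1$ for all $k$.
- In the **weighted class**, $a$ is any one prescribed vector with positive entries.
- In the **PEPP class**, $a_k=V_{k,t}=t\{(t^2+\sigma_k^2)(t^2+2\sigma_k^2)\}^{-1/2}$, where $t>0$ is free.

The posterior expected population percentile (PEPP) of Henderson and Hartman, at working variance $t^2$, is $\Phi\{V_{k,t}(Y_k-x_k^T\beta)\}$. The third class therefore contains every ranking that ROPPER can report. When the $\sigma_k$ are equal, it coincides with the residual class.

### 2.3 Loss Function and Guarantees

Let $r(\theta)$ be the sample Spearman correlation between the scores and $v_1,\dots,v_K$. Percentiles are ranks divided by $K+1$, and the mean squared difference between the reported and true percentiles is
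$$\frac{K-1}{6(K+1)}\{1-r(\theta)\}.$$
Thus $r(\theta)$ is the proportional reduction in percentile squared-error loss relative to the expected loss of a random ordering. Our benchmark is $r^*=\max_\theta r(\theta)$, the accuracy attained within the class by an oracle who sees the random effects.

The *design* consists of the covariates, the standard errors and any prescribed multipliers. A *rule* chooses $\hat\theta$ from the class using the outcomes, the design and possibly an independent randomization. With $p$ fixed and $K\to\infty$, a rule **guarantees $g$ in probability** if
$$\sup P\{r(\hat\theta)<g\,r^*-\varepsilon\}\to0\quad\text{for every }\varepsilon>0,$$
and it **guarantees $g$ in mean** if
$$\liminf_{K\to\infty}\ \inf E\{r(\hat\theta)-g\,r^*\}\ge0 .$$
The supremum and infimum are over all designs, all $\mu$ and all $\tau$. The first property implies the second, because $|r|\le1$.

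## 3 Ranking without the Random Effects Variance

### 3.1 An Identified Surrogate for Ranking Accuracy

Fix $\theta$, pick a unit uniformly at random, and generate its outcome from (1). Its score is
$$S=a(U+\tau Z),\qquad U=\mu-x^T\beta+e,$$
where $Z\sim N(0,1)$ is independent of $(a,U)$. Let $F$ and $f$ be the distribution function and density of $S$. Define the population Spearman correlation and the *sensitivity* by
$$\rho(\theta)=12\operatorname{Cov}\{\Phi(Z),F(S)\},\qquad \Gamma(\theta)=E\{af(S)\}.$$
The sensitivity is the average rate at which a unit's percentile rises with its own outcome. It depends only on the observable distribution of $(a,S)$, and for residuals it equals $\int f^2$. By Stein's identity, $\tau^2\Gamma$ is the covariance of the random effect with $F(S)$, the numerator of the Gini correlation of Schechtman and Yitzhaki (1987).

Put $\bar\rho=\sqrt\pi\rho/6$, $\gamma=\tau\Gamma$, and
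$$\kappa_0=\sqrt\pi\,\Phi(1)\Phi(-1)/\phi(1)=0.9777\ldots$$

**Proposition 1.**

(a) *In the residual class, $\gamma\le\bar\rho\le(\pi/3)\gamma$.*

(b) *For arbitrary positive multipliers, $\bar\rho\le\pi\gamma/(2\sqrt2)$. If no change of the intercept increases $\gamma$ by more than $\eta>0$, then also $\bar\rho\ge\kappa_0\gamma-\sqrt\eta$.*

The condition on the intercept cannot be dropped. Without it, $\bar\rho/\gamma$ can be arbitrarily small, as Section 4.2 shows.

### 3.2 The Smallest-Gap Estimator

Proposition 1 suggests choosing the most sensitive ranking. The *gap* $|S_k(\theta)-S_j(\theta)|/a_k$ is the change in $Y_k$ that would tie unit $k$ with unit $j$. For $0<\alpha<1$, define
$$\hat N_\theta(h)=K^{-2}\,\#\{(k,j):|S_k(\theta)-S_j(\theta)|\le ha_k\},\qquad h(\theta)=\min\{h\ge0:\hat N_\theta(h)\ge\alpha\}.$$
The *smallest-gap estimator* minimizes the quantile $h(\theta)$. Any $\hat\theta$ with $h(\hat\theta)\le(1+1/K)\inf_\theta h(\theta)$ will do, and the choice is arbitrary if there is none. The estimator needs no estimate of $\tau$ and no bandwidth.

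From now on, $\delta=C_0(p\log K/K)^{1/2}$, where $C_0$ is the universal constant of Lemma 4.

**Theorem 1.** *Let $\hat\theta$ be the smallest-gap estimator and let $\eta=\alpha^{2/3}+\delta/\alpha$. For every design, $\mu$ and $\tau$, statements (a) and (b) hold with probability at least $1-1/K$.*

(a) *In the residual class,*
$$r(\hat\theta)\ge\frac3\pi\,r^*-C\eta .$$
*If the working model is correct, then also $r(\hat\theta)\ge r^*-C\sqrt\eta$.*

(b) *In the weighted class and in the PEPP class,*
$$r(\hat\theta)\ge4\sqrt e\,\Phi(1)\Phi(-1)\,r^*-C\sqrt\eta .$$

(c) *Take $\alpha=K^{-3/10}$, so that $\eta\to0$. The estimator guarantees no more than $3/\pi$ in the residual class, and no more than $4\sqrt e\,\Phi(1)\Phi(-1)$ in the weighted class, even in mean.*

The theorem places no bound on the misspecification, the covariates or the heteroskedasticity.

### 3.3 The Best Possible Guarantees

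Although the data do not determine $\tau$, they bound it from above, and this can be used to improve on $3/\pi$. In this subsection we construct rules for the residual class.

Suppose $F=G*N(0,T^2)$ for some distribution $G$. For $0<t\le T$, let $\rho_t(F)$ be the value of $\rho$ when the residual has distribution $F$ and the random effect has variance $t^2$. This is well defined, because $F$ and $t$ determine the distribution of $U$.

Let $\mathcal B$ be a finite set containing one coefficient vector for each ranking that the class can produce from the observed data. Let $\hat F_\beta$ be the empirical distribution function of the residuals. Define
$$\hat T=\sup\Big\{T>0:\ \inf_G\|\hat F_\beta-G*N(0,T^2)\|_\infty<2\delta\ \text{ for every }\beta\in\mathcal B\Big\}.$$
For each $\beta\in\mathcal B$, choose $\tilde F_\beta=G_\beta*N(0,\hat T^2)$ with $\|\tilde F_\beta-\hat F_\beta\|_\infty<3\delta$. This is possible when $0<\hat T<\infty$, because the normal distribution function is continuous in its scale in the supremum norm. In other cases the rules below choose arbitrarily.

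Let $A(z)=\arcsin(\sqrt z)/\sqrt z$, which increases from $A(0)=1$ to $A(1/4)=\pi/3$. Let $z_0$ solve $A(z_0)=\sqrt{\pi/3}$.

- The *hedged rule* maximizes $\rho_t(\tilde F_\beta)$ over $\beta\in\mathcal B$ at $t=2\sqrt{z_0}\,\hat T\approx0.725\,\hat T$.
- The *randomized rule* draws $\beta$ from weights $(w_\beta)$ on $\mathcal B$ that maximize
$$\inf_{0<t\le\hat T}\frac{\sum_\beta w_\beta\,\rho_t(\tilde F_\beta)}{\max_\beta\rho_t(\tilde F_\beta)}.$$

**Theorem 2.**

(a) *In the residual class, for every design, $\mu$ and $\tau$, the hedged rule satisfies*
$$r(\hat\theta)\ge\sqrt{3/\pi}\;r^*-C\delta$$
*with probability at least $1-1/K$. The randomized rule satisfies*
$$E\,r(\hat\theta)\ge\tfrac12\big(1+\sqrt{3/\pi}\big)E\,r^*-C\delta .$$

(b) *In each of the three classes, no rule guarantees more than $\sqrt{3/\pi}$ in probability or more than $\frac12(1+\sqrt{3/\pi})$ in mean. This remains true when the $\sigma_k$ are equal and there is one covariate besides the intercept.*

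The constants are therefore exact for the residual class, and for the PEPP class with equal standard errors. The proof also shows that, if $\tau$ were known, maximizing $\rho_\tau(\tilde F_\beta)$ would guarantee 1. The whole shortfall is due to the lack of identification.

## 4 Least Favorable Settings

In the settings below, the design and the means are sampled independently across units from a common distribution. Conditionally on them, model (1) holds. A guarantee that is uniform over fixed designs and means survives averaging, so these settings can be used to disprove guarantees. Population quantities now refer to a unit drawn from the common distribution.

Both settings have $x=(1,X)^T$ with $X\sim N(0,M^2)$, and we write $\beta=(\beta_0,b)^T$. Zero columns can be appended if $p>2$. Each unit has an unobserved type, 1 or 2, with probabilities $\nu_1$ and $\nu_2$, independently of $X$.

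### 4.1 Setting with a Hidden Subgroup That Has Its Own Slope

Let $\sigma_k=\sigma<1$, $\ell\ge1$ and $0<\tau^2\le1-\sigma^2$. Given $X$, let
$$\mu\sim N(0,\,1-\sigma^2-\tau^2)\ \text{ for type 1},\qquad \mu\sim N(X,\,\ell^2-\sigma^2-\tau^2)\ \text{ for type 2}.$$
The distribution of $(X,Y)$ does not depend on $\tau$.

The residuals of the two types are normal with a common mean and variances $W_1=1+b^2M^2$ and $W_2=\ell^2+(1-b)^2M^2$. The normal orthant formula and a Gaussian integral give
$$\rho(b)=\frac6\pi\sum_{i,j}\nu_i\nu_j\arcsin\frac{\tau}{\sqrt{2(W_i+W_j)}},\qquad \Gamma(b)=\sum_{i,j}\frac{\nu_i\nu_j}{\sqrt{2\pi(W_i+W_j)}}. \tag{2}$$
When $M$ is large, a slope can serve only one type. Put
$$R_1(\tau)=\frac6\pi\nu_1^2\arcsin\frac\tau2,\qquad R_2(\tau)=\frac6\pi\nu_2^2\arcsin\frac\tau{2\ell}.$$
Since $W_2\ge M^2/4$ when $b\le1/2$ and $W_1\ge M^2/4$ when $b>1/2$,
$$R_1\le\sup_{b\le1/2}\rho(b)\le R_1+C/M,\qquad R_2\le\sup_{b>1/2}\rho(b)\le R_2+C/M. \tag{3}$$
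The same bounds hold for $\Gamma$, with $\nu_1^2/(2\sqrt\pi)$ and $\nu_2^2/(2\sqrt\pi\ell)$ in place of $R_1$ and $R_2$. Which of $R_1$ and $R_2$ is larger can depend on $\tau$. This is the source of Theorem 2(b).

The same setting defeats plug-in methods. Here ROPPER means the minimizer of the order-1 criterion that Henderson and Hartman use in practice, with $\tau^2$ estimated by restricted maximum likelihood (REML).

**Proposition 2.** *For every $\varepsilon>0$, the parameters of this setting can be chosen so that, with probability tending to one, $r^*\ge1-\varepsilon$ while the maximum likelihood ranking and the ROPPER ranking both have $r\le\varepsilon$.*

This does not contradict their unbiasedness theorem, which uses the true $\tau$. The REML estimate absorbs the misspecification, and the criterion is then evaluated at the wrong scale.

### 4.2 Setting with Widely Dispersed Multipliers

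Let $\tau=1$ and $\sigma_k=1/n$. Let $a=e^{nJ}$, where $J$ is uniform on $(0,1)$ and independent of everything else. Type 1 has $\mu=0$. Type 2 has $\mu=X\pm1$, with an independent fair sign. Appendix B shows that, as $n\to\infty$, uniformly in $\beta$,
$$\gamma\to\tfrac12E\,\phi(U_0),\qquad \rho\to3E\{\Phi(U_0)\Phi(-U_0)\},\qquad U_0=\mu-\beta_0-bX. \tag{4}$$
Because $\Phi(u)\Phi(-u)/\phi(u)\to0$ as $|u|\to\infty$, a badly chosen intercept makes $\bar\rho/\gamma$ arbitrarily small. At the best intercept, residual means of $\pm1$ attain the lower constant in Proposition 1(b), and residual means of 0 attain the upper constant.

## 5 Discussion

When the fixed means are arbitrary, the accuracy of a ranking cannot be learned, because by Proposition 1 it is nearly proportional to the unknown $\tau$. The choice among rankings is much less affected, since that factor is common to all of them.

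The constants are specific to normal random effects. For logistic random effects with scale $s$, the centered percentile is $-s/2$ times the derivative of the log density. Integration by parts then gives $\rho=6s\Gamma$ exactly, so the best ranking in each class is identified. This helps explain why our constants also occur in the local theory of rank tests. There, $3/\pi$ is the efficiency of the Wilcoxon test at the normal distribution (see Hodges and Lehmann 1956), and the maximin construction of Gastwirth (1966) gives $\frac12(1+\sqrt{3/\pi})$ for normal and logistic alternatives. Normality of the sampling errors is used in our positive results only for the working-model claim in Theorem 1(a).

Several matters remain open. With unequal multipliers, we have shown only that the best guarantee in probability lies between $4\sqrt e\,\Phi(1)\Phi(-1)$ and $\sqrt{3/\pi}$. Theorem 2(b) concerns rules that report a ranking from the given class, and does not cover arbitrary orderings. The remainder terms have not been optimized. Finally, the smallest-gap criterion is nonconvex and the optimal rules enumerate rankings. We have not studied their computation or their performance at moderate $K$.

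## Appendix A. Proof of Proposition 1: Accuracy and Sensitivity

Let $(a',U',Z')$ be an independent copy of $(a,U,Z)$, with score $S'$. Define
$$(c,s)=\frac{(a,a')}{\sqrt{a^2+a'^2}},\qquad d=\frac{cU-sU'}{\tau}.$$
Then
$$\frac{S-S'}{\tau\sqrt{a^2+a'^2}}=d+cZ-sZ'. \tag{5}$$
Exchanging the two copies exchanges $c$ and $s$ and changes the sign of $d$. For $0\le c\le1$, put
$$L(c,d)=\int_0^c\frac{\phi_{1-u^2/2}(d)}{\phi(d)}\,du=\int_0^c\sqrt{1+y}\;e^{-yd^2/2}\,du,\qquad y=\frac{u^2}{2-u^2}.$$

**Lemma 1.** *We have*
$$\gamma=E\{c\,\phi(d)\},\qquad \bar\rho=E\{L(c,d)\phi(d)\},\qquad L(1,d)\phi(d)=\sqrt\pi\,\Phi(d)\Phi(-d).$$

*Proof.* The sensitivity is the expectation of $a$ times the density of $S-S'$ at zero, conditional on $(a,U,a',U')$. The first formula therefore follows from (5).

Let $Z''$ be a further independent standard normal variable. Then
$$\rho=12\{P(Z>Z'',\,S>S')-\tfrac12P(S>S')\}.$$
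Given $(c,s,d)$, the variables $(Z-Z'')/\sqrt2$ and $cZ-sZ'$ are standard bivariate normal with correlation $c/\sqrt2$. The derivative of a bivariate normal quadrant probability with respect to the correlation is the density at the corner (Plackett 1954). The conditional value of the expression in braces is thus
$$\int_0^{c/\sqrt2}\phi(0)\,\phi_{1-u^2}(d)\,du=\frac{L(c,d)\phi(d)}{2\sqrt\pi}.$$
This gives the second formula. When $c=1$, the same conditional value is $\int_{-d}^\infty(\Phi-\frac12)\phi=\frac12\Phi(d)\Phi(-d)$, which gives the third. ∎

For residuals, $c=1/\sqrt2$. Rescaling the integral in Lemma 1 gives
$$\Gamma=E\,\phi_{2\tau^2}(U-U'),\qquad \bar\rho=\tau\int_0^1E\,\phi_{\tau^2(2-u^2/2)}(U-U')\,du. \tag{6}$$

**Lemma 2.** *Let $F=G*N(0,T^2)$. There is a positive smooth function $\lambda$ on $[0,1/4]$, called the profile of $F$, such that $\lambda(0)=\int f^2$ and*
$$\rho_t(F)=\frac{6t}{\sqrt\pi}\,\lambda\Big(\frac{t^2}{4T^2}\Big),\qquad 0<t\le T.$$
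*The profile is nondecreasing and convex, and $\lambda/A$ is nonincreasing.*

*Proof.* Let $\varphi_G$ be the characteristic function of $G$, and put
$$q(w)=\iint\phi_w(u-u')\,dG(u)\,dG(u')=\frac1{2\pi}\int|\varphi_G(\omega)|^2e^{-w\omega^2/2}\,d\omega. \tag{7}$$
Applying (6) with $\tau=t$ and $U\sim G*N(0,T^2-t^2)$ gives the stated formula with
$$\lambda(z)=\int_0^1q\{2T^2(1-zu^2)\}\,du .$$
The Fourier form in (7) shows that $q$ is decreasing and convex. Hence $\lambda$ is nondecreasing and convex.

The first form in (7) shows that $\sqrt w\,q(w)$ is nondecreasing. Hence $\sqrt{1-u^2}\,q\{2T^2(1-u^2)\}$ is nonincreasing in $u\ge0$. The ratio $\lambda(z)/A(z)$ is the average of this function over $[0,\sqrt z]$ with weight $(1-u^2)^{-1/2}$, so it is nonincreasing too. ∎

For unequal multipliers we need a pointwise inequality. By Lemma 1, $\kappa_0=L(1,1)$. Define
$$\kappa_1=-\tfrac12\,\partial_dL(1,d)\big|_{d=1}=\tfrac12\big[\sqrt\pi\{2\Phi(1)-1\}-\kappa_0\big]=0.1161\ldots$$
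We use only the numerical bounds $\kappa_0<0.978$ and $1/9<\kappa_1<1/8$.

**Lemma 3.** *If $c,s\ge0$ and $c^2+s^2=1$, then for every real $d$,*
$$L(c,d)+L(s,d)\ge\kappa_0(c+s)+\kappa_1(1-d^2)\big\{(c+s)(c-s)^2+2(cs)^{3/2}\big\}.$$

*Proof.* Put $\xi=1-d^2$ and $m=\sqrt{1+y}\,e^{-y/2}$, so that $L(c,d)=\int_0^cm\,e^{y\xi/2}du$. Note that $y=u^2(1+y)/2$. On $0\le y\le1$, the function $m$ decreases from 1 and $(1+y)m$ increases from 1. Define
$$D_0(c)=\int_0^cm\,du-\kappa_0c,\qquad D_1(c)=\kappa_1c^3-\int_0^c\frac{my}2\,du,$$
$$D_2(c)=\int_0^cm\Big(e^{y\xi/2}-1-\frac{y\xi}2\Big)du .$$
By the definitions of $\kappa_0$ and $\kappa_1$, $D_0(1)=D_1(1)=0$. Since $m$ decreases, $D_0\ge0$. Since $my/u^2=(1+y)m/2$ increases, $D_1\ge0$. Clearly $D_2\ge0$.

The expression in braces in the lemma equals $c^3+s^3-cs(\sqrt c-\sqrt s)^2$. With $D=D_0-\xi D_1+D_2$, the lemma is therefore equivalent to
$$D(c)+D(s)\ge-\kappa_1\xi\,cs(\sqrt c-\sqrt s)^2. \tag{8}$$

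*Case $0\le\xi\le1$.* It suffices to show that $D_0\ge D_1$. The difference $D_0-D_1$ vanishes at 0 and 1, and its derivative at $u$ is
$$m(1+y/2)-\kappa_0-\frac{6\kappa_1y}{1+y}.$$
Differentiating this with respect to $y$ gives
$$\frac{m(1+y)(1-y^2/2)-12\kappa_1}{2(1+y)^2}.$$
On $[0,1]$, the cubic $(1+y)(1-y^2/2)$ is largest at $y=(\sqrt7-1)/3$, where it equals $1.315\ldots<4/3<12\kappa_1$. Since $m\le1$, the last display is negative. So $D_0-D_1$ is concave, and hence nonnegative.

*Case $\xi<0$.* Assume $c\ge s$ and put $b=\sqrt{s/c}$. Then $cs(\sqrt c-\sqrt s)^2=c^3b^2(1-b)^2$. All terms on the left of (8) are nonnegative, so it suffices to prove
$$D_0(s)+D_2(c)\ge|\xi|\,c^3b^2(1-b)^2/8. \tag{9}$$

For $u^2\le1/2$ we have $y\le2u^2/3$, and so $m\ge e^{-y^2/4}\ge1-u^4/9$. Since $s^2\le1/2$,
$$D_0(s)\ge s\,(1-1/180-\kappa_0)\ge s/64 .$$

Suppose first that $|\xi|\le4$. Apply the inequality $e^{-x}-1+x\ge x^2/(2+x)$, valid for $x\ge0$, at $x=|\xi|y/2\le2y$. The integrand of $D_2$ is at least
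$$\frac{m\,\xi^2y^2}{8(1+y)}=\frac{\xi^2u^4(1+y)m}{32}\ge\frac{\xi^2u^4}{32}.$$
Hence $D_2(c)\ge\xi^2c^5/160$. By the arithmetic–geometric mean inequality,
$$D_0(s)+D_2(c)\ge\frac{2|\xi|\sqrt{sc^5}}{\sqrt{10240}}\ge\frac{|\xi|c^3b}{54}.$$
This proves (9), because $b(1-b)^2\le4/27$.

Now suppose that $|\xi|>4$. As a function of $|\xi|$, $D_2(c)$ is convex and vanishes at zero. Its bound at $|\xi|=4$ therefore gives $D_2(c)\ge|\xi|c^5/40\ge|\xi|c^3/80$. This proves (9), because $b^2(1-b)^2\le1/16$. ∎

**Proof of Proposition 1.** For (a), apply Lemma 2 with $T=\tau$. Then $\gamma=\tau\lambda(0)$ and $\bar\rho=\tau\lambda(1/4)$, and $\lambda(0)\le\lambda(1/4)\le(\pi/3)\lambda(0)$.

The upper bound in (b) follows from Lemma 1 and
$$L(c,d)\le L(c,0)=\sqrt2\arcsin(c/\sqrt2)\le\pi c/(2\sqrt2).$$

For the lower bound, lower the intercept by $\tau u$. The scaled sensitivity becomes $g(u)=E[c\,\phi\{d+(c-s)u\}]$. We have $g(u)\le g(0)+\eta$ for all $u$, and $|g^{(4)}|\le3\phi(0)<2$. Taylor's theorem gives
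$$g''(0)u^2-u^4/6\le g(u)+g(-u)-2g(0)\le2\eta .$$
Taking $u^2=\sqrt\eta$ shows that $g''(0)\le3\sqrt\eta$. By the symmetry between the two copies,
$$E\{(c+s)(c-s)^2(1-d^2)\phi(d)\}=-2g''(0)\ge-6\sqrt\eta. \tag{10}$$
Next, Fourier inversion of $-\phi''_{a^2+a'^2}$ and the independence of the copies give
$$E\{(cs)^{3/2}(1-d^2)\phi(d)\}=\frac1{2\pi}\int\omega^2\Big|E\big(a^{3/2}e^{-a^2\omega^2/2}e^{i\omega aU/\tau}\big)\Big|^2d\omega\ge0. \tag{11}$$
Multiply Lemma 3 by $\phi(d)$ and take expectations. Lemma 1, (10) and (11) give $2\bar\rho\ge2\kappa_0\gamma-6\kappa_1\sqrt\eta$. Since $3\kappa_1<1$, the proof is complete. ∎

## Appendix B. Proof of Theorem 1: Guarantees for the Smallest-Gap Estimator

The next two lemmas hold both for fixed designs and for the sampled settings of Section 4. Write $Z_k=v_k/\tau$ and $N_\theta(h)=P(|S-S'|\le ha)$.

**Lemma 4.** *For a universal $C_0$, there is an event $\mathcal E$ of probability at least $1-1/K$ on which, for all $\theta$, $u$ and $z$,*
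$$\big|K^{-1}\#\{k:S_k(\theta)>u,\ Z_k>z\}-P(S>u,\ Z>z)\big|\le\delta. \tag{12}$$
*On $\mathcal E$, for all $\theta$ and all $h\ge0$,*
$$|r(\theta)-\rho(\theta)|\le C\delta,\qquad|\hat N_\theta(h)-N_\theta(h)|\le4\delta .$$

*Proof.* In each class, the condition $S_k(\theta)>u,\ Z_k>z$ is a Boolean combination of a bounded number of polynomial inequalities of bounded degree in at most $p+3$ parameters. In the PEPP class this is seen by separating signs and squaring. Such a family has Vapnik–Chervonenkis dimension at most a constant times the number of parameters (Goldberg and Jerrum 1995).

Symmetrization and Sauer's lemma, which need only independence across units, bound the expected supremum in (12) by $C(p\log K/K)^{1/2}$. The bounded differences inequality then gives (12).

On $\mathcal E$, the ranks of $v_k$ and $S_k(\theta)$, divided by $K$, are within $\delta$ of $\Phi(Z_k)$ and $F\{S_k(\theta)\}$. This holds under any tie-breaking, because $F$ is continuous. Hence
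$$r(\theta)=\frac{12}K\sum_k\Phi(Z_k)F\{S_k(\theta)\}-3+O(\delta).$$
Integrating (12) against $dF(u)\,d\Phi(z)$ shows that the right side is $\rho(\theta)+O(\delta)$.

Finally,
$$\hat N_\theta(h)=K^{-2}\#\{S_j\le S_k+ha_k\}-K^{-2}\#\{S_j<S_k-ha_k\}.$$
The numbers $S_k\pm ha_k$ are scores with a shifted intercept. Each term thus compares independent draws from two empirical score distributions. Replacing either distribution by its population version changes the term by at most $\delta$. ∎

**Lemma 5.** *On $\mathcal E$, the smallest-gap estimator satisfies $\gamma(\hat\theta)\ge\sup_\theta\gamma(\theta)-C\eta$.*

*Proof.* Since $0\le\gamma\le1$, we may assume $\delta\le\alpha/8$. We also need only compare $\hat\theta$ with those $\theta$ for which $\gamma=\gamma(\theta)\ge2\alpha^{2/3}$.

By (5), $N_\theta(\tau u)=E\{\Phi(d+cu)-\Phi(d-cu)\}$. For every member of the class and every $u\ge0$, it follows that
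$$N_\theta(\tau u)\le u,\qquad |N_\theta(\tau u)-2u\gamma(\theta)|\le u^3. \tag{13}$$
Put $u(\theta)=h(\theta)/\tau$. Lemma 4 and the continuity of $N_\theta$ give $|N_\theta\{h(\theta)\}-\alpha|\le4\delta$. Thus, throughout the class, $u(\theta)\ge\alpha/2$, so an approximate minimizer exists, and
$$|2u(\theta)\gamma(\theta)-\alpha|\le4\delta+u(\theta)^3. \tag{14}$$

Now fix $\theta$ with $\gamma\ge2\alpha^{2/3}$. At $u=\alpha/\gamma$, (13) gives $\hat N_\theta(\tau u)\ge2\alpha-\alpha/8-4\delta>\alpha$. Hence $u(\theta)\le\alpha/\gamma$, and
$$u(\hat\theta)\le(1+1/K)u(\theta)\le2\alpha/\gamma .$$
Let $\epsilon=4\delta/\alpha+8\alpha^2/\gamma^3$. By (14),
$$2u(\hat\theta)\gamma(\hat\theta)\ge\alpha(1-\epsilon),\qquad 2u(\theta)\gamma\le\alpha(1+\epsilon).$$
These inequalities imply $\gamma(\hat\theta)\ge\gamma(1-2\epsilon-1/K)$. Since $\gamma\epsilon\le4\delta/\alpha+2\alpha^{2/3}$, the lemma follows. ∎

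**Proof of Theorem 1(a) and (b).** Work on $\mathcal E$. In the residual class, Proposition 1(a) and Lemma 5 give
$$\bar\rho(\hat\theta)\ge\gamma(\hat\theta)\ge\sup\gamma-C\eta\ge\frac3\pi\sup\bar\rho-C\eta .$$
The other two classes are closed under changes of the intercept, so Lemma 5 supplies the condition in Proposition 1(b). Therefore
$$\bar\rho(\hat\theta)\ge\kappa_0\sup\gamma-C\sqrt\eta\ge\frac{2\sqrt2\,\kappa_0}\pi\sup\bar\rho-C\sqrt\eta .$$
Here $2\sqrt2\kappa_0/\pi=4\sqrt e\,\Phi(1)\Phi(-1)$. Lemma 4 transfers both bounds from $\rho$ to $r$.

For the remaining claim in (a), suppose $\mu_k=x_k^T\beta^0$ and rescale so that $\tau=1$. The characteristic function of $U$ is
$$\varphi_\beta(\omega)=K^{-1}\sum_k\exp\{i\omega x_k^T(\beta^0-\beta)-\sigma_k^2\omega^2/2\}.$$
Hence $\Delta=|\varphi_{\beta^0}|^2-|\varphi_\beta|^2$ takes values in $[0,1]$. As in the Fourier argument of Fan et al. (2016), (6) and (7) show that $\beta^0$ maximizes $\gamma$, and likewise $\bar\rho$. By the Cauchy–Schwarz inequality,
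$$\bar\rho(\beta^0)-\bar\rho(\beta)\le\frac1{2\pi}\int\Delta\,e^{-3\omega^2/4}d\omega\le C\Big(\int\Delta\,e^{-\omega^2}d\omega\Big)^{1/2}\le C\{\gamma(\beta^0)-\gamma(\beta)\}^{1/2}.$$
Lemmas 4 and 5 finish the proof. ∎

**Proof of Theorem 1(c), residual class.** Fix $\zeta\in(0,1)$. In Section 4.1, take $\tau^2=1-\sigma^2$ and choose the type probabilities so that $\ell\nu_1^2=\zeta\nu_2^2$. For large $M$, the version of (3) for $\Gamma$ gives
$$\sup_{b\le1/2}\Gamma(b)<\sup_{b>1/2}\Gamma(b).$$
By Lemma 5, the estimated slope exceeds $1/2$ with probability tending to one. On that event, $\rho(\hat\theta)/\sup\rho\le(R_2+C/M)/R_1$. Now
$$\frac{R_2}{R_1}=\frac{\ell\arcsin\{\tau/(2\ell)\}}{\zeta\arcsin(\tau/2)}\to\frac3{\pi\zeta}\qquad\text{as }\sigma\to0,\ \ell\to\infty .$$
Choose $\zeta$ near 1, then $\sigma$ and $\ell$, and then $M$. Lemma 4 rules out every guarantee above $3/\pi$. ∎

**Proof of Theorem 1(c), weighted class.** We first prove (4), with $M$ fixed. As $n\to\infty$, the pair $(c,s)$ converges almost surely to $(1,0)$ or $(0,1)$. Each limit has probability $1/2$ and is independent of $(U,U')$.

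Along any convergent sequence $\beta_n$, (4) follows from Lemma 1 and dominated convergence. If $|\beta_n|\to\infty$, pass to a subsequence along which $\beta_n/|\beta_n|$ converges. Then $U/|\beta_n|$ and $U'/|\beta_n|$ have finite limits that are almost surely nonzero. So $|d|\to\infty$ and $|U_0|\to\infty$, and all quantities in (4) tend to zero. This proves uniform convergence. Choose $n=n(M)$ so that the errors in (4) are at most $1/M$.

Fix $\zeta\in(0,1)$ and choose the type probabilities so that $\nu_1\phi(0)=\zeta\nu_2\phi(1)$. The functions $\phi(u)$ and $\Phi(u)\Phi(-u)$ are integrable, and the density of $X$ is at most $1/M$. Hence type 2 contributes $O(1/M)$ to (4) when $b\le1/2$, and type 1 contributes $O(1/M)$ when $b>1/2$. With $\Delta=(1-b)X-\beta_0$, we obtain
$$2\gamma\le\zeta\nu_2\phi(1)+O(1/M)\qquad(b\le1/2),$$
$$2\gamma=\nu_2\phi(1)\,E\big(e^{-\Delta^2/2}\cosh\Delta\big)+O(1/M)\qquad(b>1/2).$$
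The function $e^{-u^2/2}\cosh u$ has its unique maximum, 1, at $u=0$, and it vanishes at infinity. Also $\Delta=0$ at $\beta=(0,1)^T$.

Consider any coefficients whose $\gamma$ is within $1/M$ of the supremum. As $M\to\infty$, they eventually have $b>1/2$, and their $\Delta$ tends to zero in probability. By (4), their $\rho$ tends to $3\nu_2\Phi(1)\Phi(-1)$. At $\beta=0$, on the other hand,
$$\rho\ge\frac{3\nu_1}4-\frac1M=\frac{3\zeta\nu_2}{4\sqrt e}-\frac1M .$$
For fixed $M$, Lemma 5 shows that $\gamma(\hat\theta)$ is within $1/M$ of the supremum with probability tending to one. On that event,
$$\frac{\rho(\hat\theta)}{\sup\rho}\le\frac{4\sqrt e\,\Phi(1)\Phi(-1)}{\zeta}+o(1)\qquad(M\to\infty).$$
Choose $\zeta$ near 1, then $M$ large, and apply Lemma 4. ∎

## Appendix C. Proof of Theorem 2: Optimal Guarantees

**Lemma 6.** *If $F_i=G_i*N(0,t^2)$ for $i=1,2$, then $|\rho_t(F_1)-\rho_t(F_2)|\le6\|F_1-F_2\|_\infty$.*

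*Proof.* Let
$$\psi=\frac{6t}{\sqrt\pi}\int_0^1\phi_{t^2(1-u^2/2)}\,du .$$
This function is even and unimodal with $\psi(0)=3/2$, so its total variation is 3. By (6),
$$\rho_t(F_i)=\iint(\psi*\phi_{t^2})(u-u')\,dG_i(u)\,dG_i(u').$$
The kernel is symmetric, so
$$\rho_t(F_1)-\rho_t(F_2)=\int\{\psi*(G_1+G_2)\}\,d(F_1-F_2).$$
The integrand has total variation at most 6. Integration by parts gives the result. ∎

**Lemma 7.** *Let $\lambda^*$ be the pointwise maximum of finitely many profiles.*

(a) *A profile that is largest at $z_0$ is at least $\sqrt{3/\pi}\,\lambda^*$ everywhere.*

(b) *Some convex combination of at most two profiles is at least $\frac12(1+\sqrt{3/\pi})\lambda^*$ everywhere.*

*Proof.* By Lemma 2, $\lambda^*$ is nondecreasing and $\lambda^*/A$ is nonincreasing. Write $R=\pi/3$.

(a) Suppose $\lambda(z_0)=\lambda^*(z_0)$. For $z\le z_0$,
$$\lambda(z)\ge\lambda^*(z_0)A(z)/A(z_0)\ge\lambda^*(z)/\sqrt R .$$
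For $z\ge z_0$,
$$\lambda(z)\ge\lambda^*(z_0)\ge\lambda^*(z)A(z_0)/A(z)\ge\lambda^*(z)/\sqrt R .$$

(b) Normalize so that $\lambda^*(0)=1$, and put $m=\lambda^*(1/4)\in[1,R]$. Let
$$w=\frac{m-1}{R-1}\in[0,1],\qquad\chi=1-w+wA .$$
Then $\chi$ agrees with $\lambda^*$ at both endpoints.

Suppose first that $\lambda^*\le\chi$ everywhere. A profile that is largest at 0 is at least 1 everywhere. A profile that is largest at $1/4$ is at least $mA/R$ everywhere. Their sum with coefficients $1-w$ and $wR/m$ is therefore at least $\chi\ge\lambda^*$. The coefficients add up to
$$1+\frac{R+1-m-R/m}{R-1}\le1+\frac{(\sqrt R-1)^2}{R-1}=\frac2{1+R^{-1/2}}.$$
Dividing by this total gives the required combination.

Otherwise $Q=\max(\lambda^*/\chi)>1$. The maximum is attained at an interior point $z_1$ by some profile $\lambda$. Since $\lambda\le Q\chi$ with equality at $z_1$, the two functions have the same tangent there. Convexity of $\lambda$ gives
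$$\lambda(z)\ge Q\{\chi(z)-wB(z,z_1)\},\qquad B(z,z_1)=A(z)-A(z_1)-A'(z_1)(z-z_1).$$
The function $A(z)=\int_0^1(1-zu^2)^{-1/2}du$ is convex, so $B(z,z_1)\le\max\{B(1/4,0),B(0,1/4)\}$. Using $A'(0)=1/6$ and $A'(1/4)=4/\sqrt3-2\pi/3$,
$$B(1/4,0)=\frac\pi3-\frac{25}{24}<0.007,\qquad B(0,1/4)=1+\frac1{\sqrt3}-\frac\pi2<0.007 .$$
Since $w\le1\le\chi$, it follows that $\lambda\ge0.993\,Q\chi\ge0.993\,\lambda^*$. This exceeds the required fraction. ∎

**Proof of Theorem 2(a).** We may assume $\delta<1/4$. Work on $\mathcal E$.

Each population residual distribution $F_\beta$ has the form $G*N(0,\tau^2)$ and lies within $\delta$ of $\hat F_\beta$. Hence $\hat T\ge\tau$. Also $\hat T<\infty$. Indeed, a distribution within $2\delta$ of $\hat F_\beta$ gives mass at least $1-4\delta$ to a bounded interval containing the residuals, while the density of $G*N(0,T^2)$ is at most $1/T$.

Thus $\tilde F_\beta$ and $F_\beta$ both have a normal factor of variance $\tau^2$, and they are within $4\delta$ of each other. Lemmas 4 and 6 give
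$$|r(\beta)-\rho_\tau(\tilde F_\beta)|\le C\delta\qquad\text{for all }\beta\in\mathcal B. \tag{15}$$
By Lemma 2, $\rho_\tau(\tilde F_\beta)$ is $6\tau/\sqrt\pi$ times the profile of $\tilde F_\beta$ at $z=\tau^2/(4\hat T^2)$. The factor and the point $z\in(0,1/4]$ are the same for all $\beta$. Moreover, $r^*=\max_{\beta\in\mathcal B}r(\beta)$.

Lemma 7(a) and (15) now prove the claim for the hedged rule. Lemma 7(b) and (15) give, on $\mathcal E$,
$$\sum_\beta w_\beta\,r(\beta)\ge\tfrac12\big(1+\sqrt{3/\pi}\big)r^*-C\delta .$$
Take expectations. The complement of $\mathcal E$ costs at most $2/K\le C\delta$. ∎

**Proof of Theorem 2(b).** Use the setting of Section 4.1, where all three classes coincide if the prescribed multipliers are equal. Choose the type probabilities so that $\ell\nu_1^2/\nu_2^2=\sqrt{3/\pi}$. Then
$$\frac{R_1(\tau)}{R_2(\tau)}\to\sqrt{3/\pi}\qquad\text{as }\tau\to0 .$$
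At $\tau_1=\sqrt{1-\sigma^2}$, on the other hand,
$$\frac{R_2(\tau_1)}{R_1(\tau_1)}\to\sqrt{3/\pi}\qquad\text{as }\sigma\to0,\ \ell\to\infty .$$

Fix $g'\in(\sqrt{3/\pi},1)$. By (3), we can choose $\sigma$ and $\ell$, then a small $\tau_0>0$, and then a large $M$, so that:

- under $\tau_0$, every $b\le1/2$ has $\rho(b)\le g'\sup\rho$;
- under $\tau_1$, every $b>1/2$ has $\rho(b)\le g'\sup\rho$.

These parameters do not depend on $K$, and $\sup\rho>0$ under both values of $\tau$.

The observed data have the same distribution under $\tau_0$ and $\tau_1$. For any rule, so does the chosen slope $\hat b$. For each $K$, one of the events $\{\hat b\le1/2\}$ and $\{\hat b>1/2\}$ has probability at least $1/2$. Under the corresponding value of $\tau$,
$$P\{\rho(\hat b)\le g'\sup\rho\}\ge\tfrac12,\qquad E\,\rho(\hat b)\le\tfrac12(1+g')\sup\rho .$$
By Lemma 4, the rule cannot guarantee more than $g'$ in probability, or more than $(1+g')/2$ in mean. Let $g'$ decrease to $\sqrt{3/\pi}$. ∎

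## Appendix D. Proof of Proposition 2: Failure of Plug-in Methods

In Section 4.1, take $\ell=1$ and $\tau^2=1-\sigma^2$. Fix $\sigma>0$ and $\nu_2>0$ so small that $R_1>1-\varepsilon$. By Lemma 4, $r^*\ge1-\varepsilon$ with probability tending to one, for every $M$.

By (2), a slope in $[b_0,1-b_0]$ has $\rho\le C/(b_0M)$. It therefore suffices to find $b_0>0$ such that, for every large $M$, both estimated slopes lie in this interval with probability tending to one. Maximum likelihood is least squares here, and its slope converges to $\nu_2$, as required.

The REML estimate is the residual mean square minus $\sigma^2$, truncated at zero. It converges in probability to $t_M^2=\tau^2+\nu_1\nu_2M^2$. Write $V_t$ for the common value of $V_{k,t}$. Up to an additive constant, the order-1 criterion of Henderson and Hartman is
$$K^{-1}\sum_k\Lambda_{\hat\tau}(Y_k-x_k^T\beta),\qquad\Lambda_t(u)=\{\Phi(V_tu)-\tfrac12\}^2-\sqrt{2/\pi}\;tV_t\,\phi(V_tu).$$
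The function $\Lambda_t$ is bounded, even and strictly increasing in $|u|$. It is continuous in $t>0$ in the supremum norm. By (12) and integration by parts, the criterion converges in probability, uniformly in $\beta$, to
$$\sum_i\nu_i\,E\Lambda_{t_M}\big(\sqrt{W_i}\,Z-\beta_0\big).$$
For each slope this is smallest at $\beta_0=0$, because shifting a centered normal variable makes its absolute value stochastically larger. Call the minimum $H_M(b)$. It decreases for $b\le0$ and increases for $b\ge1$.

As $M\to\infty$, we have $t_MV_{t_M}\to1$ and $MV_{t_M}\to(\nu_1\nu_2)^{-1/2}$. Hence $H_M$ converges uniformly on $[0,1]$ to
$$H(b)=\nu_1J(b)+\nu_2J(1-b),$$
where
$$J(b)=E\Lambda\big(bZ/\sqrt{\nu_1\nu_2}\big),\qquad \Lambda(u)=\{\Phi(u)-\tfrac12\}^2-\sqrt{2/\pi}\,\phi(u).$$
The function $J$ is smooth and even. Since $u\Lambda'(u)>0$ for $u\ne0$, we have $J'(1)>0$. Thus $H'(0)<0<H'(1)$, and neither endpoint minimizes $H$ on $[0,1]$.

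Consequently there is $b_0>0$ such that, for all large $M$, the infimum of $H_M$ outside $[b_0,1-b_0]$ strictly exceeds its minimum. By the uniform convergence of the criterion, the ROPPER slope lies in $[b_0,1-b_0]$ with probability tending to one. ∎
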